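# Domains as Samples: Adaptation to Latent Shift without Completeness or Bridge Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study unsupervised adaptation from $k$ source domains that differ in the distribution of a hidden confounder. Existing guarantees rest on bridge functions and on completeness or rank conditions, and completeness fails for finitely many domains when the confounder is continuous. We show that none of these conditions is needed. Our benchmark is an oracle that knows the entire causal mechanism and sees $m$ unlabeled target observations. Let $R(m)$ be its minimax risk. For every mechanism and every collection of domains, a tuning-free combination of the source predictors has leave-one-domain-out error $O\big(k^{-1}\sum_{j\le k}R(\mu_j)\big)$ at any given covariate value. The numbers $\mu_j$ come from confusion matrices of domain classifiers, and grow at least linearly when the domains overlap. We prove a matching minimax lower bound for all risk curves and all sequences $\mu$. Under overlap, consistent adaptation is therefore possible exactly when the oracle can identify the target. Up to logarithmic factors, the upper bound extends to the whole predictor and to finite samples.

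## 1 Introduction

A model trained at some hospitals often has to be used at another hospital that has no labels. The hospitals may share the same biology and equipment but serve different populations. If the characteristics that distinguish these populations are unrecorded, and affect both the covariates $X$ and the label $Y$, then $P(Y\mid X)$ and $P(X\mid Y)$ both change. Alabdulmohsin et al. (2023) call this *latent shift*: only the distribution of a hidden variable $U$ varies across domains.

Tsai et al. (2024) showed that a proxy $W$ of $U$, observed in several source domains and in the target, can identify the optimal target predictor. They need two conditions. First, there must be a *bridge function*, a function of $(W,X)$ with the same conditional mean as $Y$ given $(U,X)$. Second, the sources must be *complete*: at each $x$, their latent distributions must span all directions in which $U$ can shift. Finitely many domains cannot do this for a continuous $U$. Tsai et al. expected the error to decrease nevertheless as domains are added, given enough smoothness, and left the characterization of this convergence open.

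We settle this problem without assuming smoothness or a bridge. The difficulty of adaptation has two sources. The unlabeled data may say little about the labels, and the learner does not know the mechanism that links the two. We isolate the first through an oracle that knows the mechanism, and we determine the price of the second. It takes the form of an exchange rate between the learner's domains and the oracle's samples.

**Contributions.** Let $R(m)$ be the oracle's minimax risk with $m$ unlabeled target observations.

1. For any mechanism and any $k+1$ domains, explicit weights predict a held-out domain with average squared error at most $256\,R\big((k+1)/(1+\chi^2)\big)$, where $\chi^2$ measures the observable spread of the domains. A tuning-free procedure attains $O\big(k^{-1}\sum_jR(\mu_j)\big)$, which also exploits low rank or smoothness (Theorem 4.3).
2. The second bound is minimax optimal up to a universal constant (Theorem 4.5).
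3. Under overlap, adaptation from many domains is consistent if and only if the target is identifiable with the mechanism known (Corollary 4.4).
4. Under latent overlap, the upper bounds hold for the whole predictor in $L^2$ up to a logarithm (Theorem 4.7). They also have a version with finitely many samples per domain (Theorem 5.2).

In the setting of Tsai et al., a square-integrable bridge and bounded $\chi^2$ give the sharp rate $1/k$ for an arbitrary confounder. For a proxy with Gaussian noise, where a bridge need not exist, the rate is still polynomial in $k$ (Section 6).

## 2 Related Work

**Latent shift and proxies.** Bridge functions originate in proximal causal inference (Miao et al., 2018), where Kallus et al. (2021) replace completeness by a second bridge. For latent shift, Alabdulmohsin et al. (2023), Prashant et al. (2025) and Iglesias-Alonso et al. (2025) work with a discrete confounder. Rahiminasab et al. (2026) weaken completeness to a rank condition on finitely many classes of latent values. The closest work on a growing number of domains is van der Laan et al. (2025), on many weak instruments. They assume an exact structural function, the analogue of a bridge, and bound the identification error by a product of two projection errors. That one of these errors vanishes is an assumption, or follows from a source condition. We need no exact solution and no assumption on the span of the domains, and we prove matching lower bounds.

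**Combining source domains.** Writing a target as a combination of sources is the idea behind multiple-source adaptation (Mansour et al., 2008) and synthetic control (Abadie and Gardeazabal, 2003). Amjad et al. (2018) use spectral truncation for this purpose, and Chen (2023) gives regret bounds against the best fixed weights. Nazaret et al. (2023) bound the error through a Lipschitz condition. Jeong and Rothenhäusler (2024) derive moment-matching weights under random dense shifts. Lipton et al. (2018) use a confusion matrix of labels to correct label shift. Blanchard et al. (2011), Szabó et al. (2016) and Dwork et al. (2025) also treat domains as random examples, with guarantees relative to a given kernel or hypothesis class. Our comparison is with all procedures that know the mechanism.

**Techniques.** Two-point bounds and linear estimators for linear functionals are related by Donoho and Liu (1991) and Polyanskiy and Wu (2019). Our use of leverage scores follows leave-one-out analyses of least squares (Forster and Warmuth, 2002; Mourtada and Rosasco, 2022). Juditsky and Nemirovski (2018) use a shrunken Gaussian prior to compare linear and nonlinear estimators of vectors, and we adapt this idea for Theorem 4.7. In those works on linear estimation, the observation operator is known. Here it is unknown and is never estimated.

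## 3 Problem Framework

There are $k+1\ge2$ domains, indexed by $0,\dots,k$. The variables $U,X,W$ take values in arbitrary standard Borel spaces, and $Y\in[0,1]$.

**Assumption 3.1 (Latent shift).** In domain $i$, $U$ has law $\pi_i$. The conditional law of $(X,W,Y)$ given $U$, called the *mechanism*, is the same in all domains.

We impose no causal graph. The variable $W$ collects whatever is observed besides $X$ in an unlabeled domain. It may contain proxies or concepts, or be absent. We write $f_\pi(x)=\mathbb E_\pi[Y\mid x]$ for the optimal predictor under a latent law $\pi$, and $f_i=f_{\pi_i}$.

**Linear queries.** We first consider a single number. A *linear query* consists of an unlabeled observation $O$, whose law given $U$ is the same in all domains, and a quantity $\theta(\pi)=\int g\,d\pi$. Let $P_i$ be the law of $O$ in domain $i$, and let $\theta_i=\theta(\pi_i)$. There are two main instances.

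- *The predictor at a point.* Suppose $X$ has conditional density $p(x\mid u)$, and fix $x$ with positive finite density in every domain. Replace $\pi_i$ by the law of $U$ given $X=x$ in domain $i$. Take $O=W$ and $g(u)=\mathbb E[Y\mid u,x]$. Then $P_i$ is the law of $W$ given $x$, and $\theta_i=f_i(x)$. This is the multi-domain problem of Tsai et al. (2024, Section 4.2).
- *An expectation.* Take $O=(X,W)$ and let $\theta(\pi)$ be the mean of a function of $(X,W,Y)$, such as the loss of a given model.

**The learner.** To predict domain $i$, the learner receives $P_0,\dots,P_k$ and the labeled distributions of the domains $j\ne i$. It does not know the mechanism. Its leave-one-domain-out error is
$$
\mathrm{Err}=\frac1{k+1}\sum_{i=0}^k(\hat\theta_i-\theta_i)^2 .
$$
Our population-level bounds on $\mathrm{Err}$ hold for every fixed collection of domains. If sources and target are exchangeable, for example i.i.d. from a law $\Lambda$, we give the target a uniformly random index. The expected target error then equals $\mathbb E[\mathrm{Err}]$. Section 5 replaces distributions by samples.

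**The oracle.** Let $\mathcal Q$ be any convex set of latent laws that contains $\pi_0,\dots,\pi_k$ and under which $g$ is integrable. The oracle knows $\mathcal Q$ and the mechanism. For real $m\ge1$, its risk is
$$
R(m)=\inf_t\sup_{\pi\in\mathcal Q}\mathbb E_\pi\big[(t(O_1,\dots,O_{\lceil m\rceil})-\theta(\pi))^2\big],\qquad R(\infty)=\lim_{m\to\infty}R(m).
$$
The learner never uses $\mathcal Q$. We may therefore give the oracle any convex prior knowledge, including the convex hull of the true domains.

## 4 Identification from Finitely Many Domains

### 4.1 The Worth of a Set of Domains

Let $S$ be a set of $s\ge2$ domains. Put $\bar P_S=s^{-1}\sum_{i\in S}P_i$ and $\ell_i=dP_i/d\bar P_S$, and define
$$
(G_S)_{ij}=\frac1s\int\ell_i\ell_j\,d\bar P_S,\qquad\text{so that}\qquad s\,z^\top G_Sz=\int\Big(\sum_{i\in S}z_i\ell_i\Big)^2d\bar P_S. \tag{4.1}
$$
Since $\ell_j(O)/s$ is the posterior probability of domain $j$, $G_S$ is the soft confusion matrix of the Bayes domain classifier. It is positive semidefinite and doubly stochastic, with eigenvalues $1=\lambda_1\ge\dots\ge\lambda_s\ge0$.

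**Definition 4.1.** The *worth* of $S$ is $m(S)=1/\lambda_{\lceil s/2\rceil+1}\in[1,\infty]$. A sequence $1\le\mu_1=\mu_2\le\mu_3\le\dots\le\infty$ is a *profile* of the domains if $m(S)\ge\mu_{|S|}$ for every $S$ with $|S|\ge2$.

Worth depends only on unlabeled distributions. The next result bounds it in three common situations.

**Proposition 4.2.**

1. *(Overlap.)* If $P_i\le\kappa P_j$ for all $i,j$, then $m(S)\ge s/(2\kappa)$.
2. *(Finite confounder.)* If $U$ takes $k_U$ values, then $m(S)=\infty$ whenever $s\ge2k_U-1$.
3. *(Smoothness.)* Suppose the $P_i$ have densities $p_i\in[1/\kappa,\kappa]$ on $[0,1]^d$. Suppose also that, for an orthonormal basis $\phi_1\equiv1,\phi_2,\dots$ and some $\beta>0$,
$$
\sum_{t>N}\langle p_i,\phi_t\rangle^2\le BN^{-\beta}\quad\text{for all }N\ge1. \tag{4.2}
$$
Then $m(S)\ge(s/4)^{1+\beta}/(\kappa B)$.

Periodic densities in a Sobolev ball of order $\gamma$ satisfy (4.2) with $\beta=2\gamma/d$. The proof is in Appendix A.2.

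### 4.2 Matching the Oracle

Given a symmetric matrix $A$ indexed by $S$ with $A\mathbf 1=0$, and an index $i$ with $A_{ii}>0$, we predict
$$
\hat\theta_i=\sum_{j\in S\setminus\{i\}}a_{ij}\theta_j,\qquad a_{ij}=-A_{ij}/A_{ii}. \tag{4.3}
$$
The weights sum to one and may be negative. The labels of domain $i$ are not used. We consider two choices of $A$.

**Ridge weights.** Let $S$ contain all domains, and put $\chi^2=\max_i\chi^2(P_i\,\|\,\bar P_S)$. With $H=I-\mathbf 1\mathbf 1^\top/s$, take $A=H(I+mG_S)^{-1}$ at $m=(k+1)/(1+\chi^2)$.

**Peeling weights.** Start with $S=\{0,\dots,k\}$ and repeat the following round.

1. Take an orthonormal eigenbasis of $G_S$, ordered by decreasing eigenvalue, whose first vector is constant. Let $\Pi$ project onto its last $\lfloor s/2\rfloor$ vectors.
2. Predict every $i\in S$ with $\Pi_{ii}\ge1/6$ by (4.3) with $A=\Pi$, and record $m_i=m(S)$.
3. Remove these domains from $S$.

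If a single domain remains, pair it with any other domain and run one last round in which only it is predicted.

**Theorem 4.3.** Under Assumption 3.1 alone, the following hold for every linear query and every collection of domains.

(a) The ridge weights satisfy
$$
\mathrm{Err}\le256\,R\Big(\frac{k+1}{1+\chi^2}\Big).
$$

(b) For every profile $\mu$, the peeling weights satisfy
$$
\mathrm{Err}\le\frac{2880}{k+1}\sum_{i=0}^kR(m_i)\le\frac{2880}{k+1}\sum_{j=1}^{k+1}R(\mu_j).
$$

The proof is in Appendix A.1. It shows that if many held-out domains are predicted badly, their errors combine into two mixtures of the domains. These mixtures have different values of $\theta$, yet $m$ unlabeled observations cannot tell them apart, so the oracle must also do badly.

The theorem yields a necessary and sufficient condition for adaptation, proved in Appendix A.3.

**Corollary 4.4.** Fix a mechanism, a latent law $\pi_*$ with $g\in L^1(\pi_*)$, and $\kappa>1$. Let $\mathcal Q=\{\pi:\kappa^{-1}\le d\pi/d\pi_*\le\kappa\}$. The following are equivalent.

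1. On $\mathcal Q$, the law of $O$ determines $\theta(\pi)$.
2. The ridge weights have $\mathrm{Err}\to0$ as $k\to\infty$, uniformly over all collections of domains in $\mathcal Q$.
3. Some rule has expected target error tending to zero for i.i.d. domains from every law $\Lambda$ on $\mathcal Q$.

### 4.3 The Exchange Rate Is Optimal

Call $r:[1,\infty)\to[0,1]$ a *risk curve* if $r(m)$ is nonincreasing and $m\,r(m)$ is nondecreasing. The second condition excludes decay faster than the parametric rate. Put $r(\infty)=\lim_m r(m)$.

Consider problems without covariates, with $O=W$ and $\theta(\pi)=\mathbb E_\pi Y$. Let $\mathcal M(r,\mu)$ consist of all pairs of a mechanism and a domain law $\Lambda$ such that:

- $R(m)\le r(m)$ for all $m$, where $\mathcal Q$ contains all latent laws;
- almost surely, every finite family of draws from $\Lambda$ has profile $\mu$.

A rule sees the full law of $(W,Y)$ in $k$ i.i.d. sources, and the law of $W$ in an independent target drawn from $\Lambda$.

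**Theorem 4.5.** Let $r$ be any risk curve and $\mu$ any sequence as in Definition 4.1.

(a) For every $k\ge1$,
$$
\frac1{48(k+1)}\sum_{j=1}^{k+1}r(\mu_j)\ \le\ \inf_{\hat\theta}\sup_{\mathcal M(r,\mu)}\mathbb E(\hat\theta-\theta_{\rm target})^2\ \le\ \frac{2880}{k+1}\sum_{j=1}^{k+1}r(\mu_j).
$$

(b) Suppose $k\ge4$, and $\mu_j/j$ is finite and nondecreasing for $j\ge2$. Restrict $\mathcal M(r,\mu)$ to problems in which a bounded bridge exists, $W\perp Y\mid U$, and all domains have latent densities in $[1/2,3/2]$ with respect to a common law. The minimax error is still at least
$$
c\max_{4\le j\le k}\frac jk\,r(\mu_j)
$$
for a universal constant $c>0$.

The proof is in Appendix B. If $r(m)=m^{-\alpha}$ and $\mu_j=j^\nu$ for $j\ge2$, with $0<\alpha\le1\le\nu$, the minimax rate is
$$
k^{-\alpha\nu}\ \text{ if }\alpha\nu<1,\qquad k^{-1}\log k\ \text{ if }\alpha\nu=1,\qquad k^{-1}\ \text{ if }\alpha\nu>1 .
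$$
The peeling weights attain it without knowing $\alpha$ or $\nu$. By part (b), the exponent does not improve even if a bridge exists and every source covers the whole latent space.

### 4.4 The Whole Predictor

So far we have treated each $x$ separately. An oracle that estimates the whole function $f_\pi$ can share information across $x$, use what $X$ says about $U$, and do both nonlinearly. One set of weights competes with this oracle too, under a positivity condition.

**Assumption 4.6 (Latent overlap).** $\pi_i\le\kappa\pi_j$ for all $i,j$.

Take $O=(X,W)$. Let $\mathcal Q$ be any set of latent laws that contains every $\pi$ with $|d\pi/d\pi_i-1|\le1/5$ for some $i$. Define
$$
R_2(m)=\inf_{\hat f}\sup_{\pi\in\mathcal Q}\mathbb E_\pi\|\hat f-f_\pi\|^2_{L^2(P_\pi)},\qquad
\tilde R(m)=\inf_{1\le m'\le m,\ m'<\infty}\big\{R_2(m')\log(2m')+m'^{-2}\big\}.
$$
Here $P_\pi$ is the law of $(X,W)$ under $\pi$, and $\hat f$ is built from $\lceil m\rceil$ draws from it.

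Choose anchor domains $o(i)=0$ for $i\ne0$, and $o(0)=1$. With $dP_j/dP_i(x)$ denoting the ratio of covariate densities, set
$$
\hat f_i(x)=f_{o(i)}(x)+\sum_{j\ne i}a_{ij}\,\frac{dP_j}{dP_i}(x)\,\big(f_j(x)-f_{o(i)}(x)\big). \tag{4.4}
$$

**Theorem 4.7.** Under Assumptions 3.1 and 4.6, for every profile $\mu$, the peeling weights satisfy
$$
\frac1{k+1}\sum_{i=0}^k\|\hat f_i-f_i\|^2_{L^2(P_i)}\le\frac{C\kappa^3}{k+1}\sum_{j=1}^{k+1}\tilde R(\mu_j),
$$
where $C$ is universal. For the ridge weights, the left side is at most $C\kappa^3\tilde R\big((k+1)/(1+\chi^2)\big)$.

The proof is in Appendix C.1. Taking $X$ constant in Theorem 4.5(b) shows that the resulting polynomial rates are optimal up to logarithms. Latent overlap was unnecessary for a single query, but it cannot be dropped here.

**Example 4.8.** Let each domain be a point mass at a uniformly random $u\in\{1,\dots,2k\}$. Given $u$, let $W\in\{\pm1\}^{2k}$ have density $1+w_u/2$ with respect to the uniform law, and let $X$ be independently uniform on $[0,1]$. Put $Y=(1+\sigma_ue_u(X))/2$, where the $e_u$ are Rademacher functions and the $\sigma_u$ are unknown signs.

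By Hoeffding's inequality, the oracle can find a probability vector $\hat\pi$ with $\mathbb E\|\hat\pi-\pi\|_\infty=O(\sqrt{\log(2k)/m})$. Since $\|\hat\pi-\pi\|_2^2\le2\|\hat\pi-\pi\|_\infty$, the same bound holds for $R_2(m)$. Also $m(S)\ge s/6$ by Proposition 4.2, so $k^{-1}\sum_j\tilde R(\mu_j)\to0$ for the corresponding profile. However, with probability at least $1/2$ no source reveals the sign of the target. Every rule therefore has worst-case risk at least $1/8$.

## 5 Estimation from Samples

Now each source supplies $2n$ labeled observations, and the target supplies $2n$ observations of $(X,W)$.

**Assumption 5.1.** The densities of $(X,W)$ satisfy the conditions of Proposition 4.2(3). From $n$ observations in any one domain, we can form estimates $\check f_i\in[0,1]$ of $f_i$ and $\check p_i\in[1/\kappa,\kappa]$ of the covariate density, each with mean squared $L^2(dx)$ error at most $\rho_n$. The estimate $\check p_i$ uses no labels.

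Thus $\rho_n$ is the error of ordinary supervised learning and density estimation within a domain. We use the first half of each sample for these estimates. We split the second half into $L=\lceil5\log(k+1)\rceil$ folds of size $n'=\lfloor n/L\rfloor$, and assume $n'\ge1$.

We run the peeling procedure with a fresh fold in each round, replacing its first step as follows. Let $N=\lceil(sn')^{1/(1+\beta)}\rceil$, and let $\hat M_{it}$ be the empirical mean of $\phi_t(X,W)$ in domain $i$, for $i\in S$ and $t\le N$. Among orthogonal projectors of rank $\lfloor s/2\rfloor$ with $\Pi\mathbf 1=0$, choose one that minimizes $\|\Pi\hat M\|_{\rm op}$. This takes one singular value decomposition. With the resulting weights, predict
$$
\hat f_i=\check f_{o(i)}+\sum_{j\ne i}a_{ij}\,\frac{\check p_j}{\check p_i}\,\big(\check f_j-\check f_{o(i)}\big).
$$

**Theorem 5.2.** Under Assumptions 3.1, 4.6 and 5.1,
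$$
\frac1{k+1}\sum_{i=0}^k\mathbb E\|\hat f_i-f_i\|^2_{L^2(P_i)}\le C\Big(\rho_n+\frac1{k+1}\sum_{j=1}^{k+1}\tilde R(\mu_{j,n})\Big),
$$
where $\mu_{j,n}=\min\{n',\ j^{1+\beta},\ (jn')^{\beta/(1+\beta)}\}$ and $C$ depends only on $\kappa,B,\beta$.

The proof is in Appendix C.2. Suppose $R_2(m)=O(m^{-\alpha})$ with $0<\alpha\le1$. Once $k\ge n^{\max(\alpha,1/\beta)}$, the bound is $O(\rho_n+n^{-\alpha})$ up to logarithmic factors in $k$ and $n$. The learner then pays only the supervised error plus the rate of an oracle with the same target sample.

## 6 Examples

We apply the results to the predictor at a point $x$.

**A bridge and an arbitrary confounder.** Suppose $\mathbb E[m_0(W,x)\mid u,x]=\mathbb E[Y\mid u,x]$, and $\mathbb E_i[m_0(W,x)^2\mid x]\le B^2$ in every domain. Let $\mathcal Q$ be the convex hull of the domains. Averaging $m_0$ gives $R(m)\le B^2/m$, so the ridge weights satisfy
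$$
\mathrm{Err}\le\frac{256\,B^2(1+\chi^2)}{k+1}.
$$
For bounded $\chi^2$ and $1\le B^2\le k$, the order $B^2/k$ is optimal. To see this, apply Theorem 4.5(b) with $r(m)=\min(1,B^2/m)$ and $\mu_j=j$ for $j\ge2$. The bridge in that construction is bounded by $(1+B)/2$.

This is consistent with the counterexample of Tsai et al. (2024, Section 4.2). Their residual $\cos((k+1)u)$ is invisible in $k$ domains and visible in one more, and an average error of order $1/k$ allows such an exception.

**A finite confounder.** Suppose $U$ takes $k_U\ge2$ values and the laws of $W$ given these values are linearly independent. Then a bounded bridge exists and $R(\infty)=0$. By Proposition 4.2(2) and the bound (A.1) for each round, peeling predicts all but at most $2k_U-2$ domains exactly. It needs neither the value of $k_U$ nor a rank condition on the domains.

**A noisy measurement without a bridge.** Let $U$ lie on the $d$-dimensional torus and let $W=U+\xi$, with independent noise satisfying $|\mathbb Ee^{\mathrm i\omega\cdot\xi}|=\varphi(|\omega|)>0$ for $\omega\in\mathbb Z^d$. Suppose the latent densities with respect to the uniform law lie in $[1/\kappa,\kappa]$ and in a Sobolev ball of order $\gamma\ge0$. Suppose $g$ lies in a Sobolev ball of order $\gamma'>0$.

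**Proposition 6.1.** If $t^{\gamma'}\varphi(t)\ge c_0T^{\gamma'}\varphi(T)$ for some $c_0>0$ and all $1\le t\le T$, then the peeling weights satisfy
$$
\mathrm{Err}=O\Big(\frac1k\sum_{j=1}^{k+1}j^{-2(\gamma+\gamma')/d}\Big).
$$

The proof is in Appendix A.4. The condition holds for Gaussian noise of any positive variance, in which case no square-integrable bridge exists unless $g$ is analytic. The exponent does not depend on the noise. A noisier proxy forces the oracle to use more samples, but it raises the worth of the domains by the same factor.

## 7 Discussion

Completeness asks the sources to determine the answer for every conceivable target. To predict most targets, it suffices that the proxy would be useful to someone who knew the mechanism. The number of domains required is then governed by two quantities: the oracle's risk curve, and a spectrum computed from unlabeled data. Together they determine the minimax error up to a universal constant.

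The results have three limits. The guarantees are averages over targets, and the construction in Appendix B.1 shows that a particular unusual target can remain unpredictable. We do not know whether the logarithm in Theorem 4.7 is necessary. Finally, our lower bounds concern the number of domains, and we do not claim that Theorem 5.2 is jointly optimal in $k$ and $n$.

## Appendix A. Upper Bounds for Linear Queries

For finite $m\ge1$, call a symmetric matrix $A$ indexed by $S$ *$m$-admissible* if
$$
0\preceq A\preceq I,\qquad A\mathbf 1=0,\qquad m\,AG_SA\preceq A .
$$
Diagonalizing $G_S$ shows that $H(I+mG_S)^{-1}$ is $m$-admissible, and that the peeling projector is $m$-admissible for every finite $m\le m(S)$. An $m$-admissible matrix is also $m'$-admissible for $1\le m'\le m$.

### A.1 Proof of Theorem 4.3

**Lemma A.1.** If $A$ is $m$-admissible and $y=(\theta_i)_{i\in S}$, then $y^\top Ay\le16\,sR(m)$.

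*Proof.* We may assume $E=y^\top Ay>0$. Put $z=Ay/\sqrt{sE}$. Admissibility and $A^2\preceq A$ give
$$
\mathbf 1^\top z=0,\qquad\|z\|_1\le\sqrt s\,\|z\|_2\le1,\qquad z^\top y=\sqrt{E/s},\qquad s\,z^\top G_Sz\le1/m .
$$
Let $z^\pm$ be the positive and negative parts of $z$, and put $w_i^\pm=z_i^\pm+(1-\|z\|_1/2)/s$. These are probability vectors with entries at least $1/(2s)$. Hence $\pi^\pm=\sum_iw_i^\pm\pi_i$ belong to $\mathcal Q$, and $\theta(\pi^+)-\theta(\pi^-)=\sqrt{E/s}$.

Under $\pi^\pm$, the density of $O$ with respect to $\bar P_S$ is $q^\pm=\sum_iw_i^\pm\ell_i\ge1/2$. By (4.1),
$$
\int\big(\sqrt{q^+}-\sqrt{q^-}\big)^2d\bar P_S\le\frac12\int(q^+-q^-)^2d\bar P_S\le\frac1{2m}.
$$
So the Hellinger affinity of one observation is at least $1-1/(4m)$. Let $Q^\pm$ be the laws of $\lceil m\rceil\le2m$ observations. Their affinity is at least $1/2$. For any estimator $t$ with worst-case risk $r$, the triangle and Cauchy–Schwarz inequalities give
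$$
\tfrac12\sqrt{E/s}\le\int\big(|t-\theta(\pi^+)|+|t-\theta(\pi^-)|\big)\sqrt{dQ^+dQ^-}\le2\sqrt r .
$$
Take the infimum over $t$. ∎

The error of (4.3) is $\theta_i-\hat\theta_i=(Ay)_i/A_{ii}$, and $\|Ay\|^2\le y^\top Ay$.

*Part (a).* Here $m=1/\max_i(G_S)_{ii}\ge1$. A positive definite matrix $M$ satisfies $(M^{-1})_{ii}\ge1/M_{ii}$. Therefore
$$
A_{ii}\ge\frac1{1+m(G_S)_{ii}}-\frac1{s(1+m)}\ge\frac14 .
$$
Lemma A.1 now gives $\sum_i(\hat\theta_i-\theta_i)^2\le256\,sR(m)$.

*Part (b).* Suppose a round predicts $q$ of its $s$ domains. Since $s/3\le\operatorname{tr}\Pi\le q+(s-q)/6$, we have $q\ge s/5$. This also holds in a final paired round, where $s=2$, $q=1$ and $\Pi_{ii}=1/2$. Apply Lemma A.1, letting $m\to\infty$ if $m(S)=\infty$:
$$
\sum_{i\text{ predicted in this round}}(\hat\theta_i-\theta_i)^2\le36\cdot16\,sR(m(S))\le2880\,q\,R(m(S)). \tag{A.1}
$$
Summing over rounds proves the first inequality.

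For the second, give the domains predicted in a round the ranks $s,s-1,\dots,s-q+1$, and give a final single domain rank $1$. Each rank in $\{1,\dots,k+1\}$ occurs once. A domain of rank $j$ is predicted in a round with $s\ge j$, so its recorded worth is at least $\mu_s\ge\mu_j$. ∎

### A.2 Proof of Proposition 4.2

By the Courant–Fischer theorem,
$$
m(S)\ge1/\lambda\quad\text{if}\quad z^\top G_Sz\le\lambda\|z\|^2\text{ on a subspace of codimension at most }\lceil s/2\rceil. \tag{A.2}
$$

**Lemma A.2.** Let $M$ be a matrix with $s\ge2$ square-summable rows and first column $\mathbf 1$. There is an orthogonal projector $\Pi$ of rank $\lfloor s/2\rfloor$ with $\Pi\mathbf 1=0$ and
$$
\|\Pi M\|_{\rm op}^2\le\frac4s\sum_i\sum_{t>\lceil s/4\rceil}M_{it}^2 .
$$

*Proof.* Let $q=\lceil s/4\rceil$ and $q'=\lceil s/2\rceil-q$, so that $q'+1\ge s/4$. Let $M'$ be $M$ without its first $q$ columns. Choose the range of $\Pi$ orthogonal to those columns and to the top $q'$ left singular vectors of $M'$. Then $\|\Pi M\|_{\rm op}^2\le\|M'\|_F^2/(q'+1)$. ∎

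For part 1, $\ell_i\le\kappa$ gives $\operatorname{tr}G_S\le\kappa$, so $\lambda_{\lceil s/2\rceil+1}\le2\kappa/s$. For part 2, $G_S$ has rank at most $k_U$. For part 3, apply Lemma A.2 to $M_{it}=\langle p_i,\phi_t\rangle$. For $z$ in the range of $\Pi$,
$$
s\,z^\top G_Sz\le\kappa\Big\|\sum_iz_ip_i\Big\|^2_{L^2}\le4\kappa B(s/4)^{-\beta}\|z\|^2 .
$$
Now use (A.2). ∎

### A.3 Proof of Corollary 4.4

*1 implies 2.* We claim that $g$ lies in the $L^1(\pi_*)$ closure of $\{\mathbb E[b(O)\mid U]:b\text{ bounded}\}$. Otherwise, the Hahn–Banach theorem gives a bounded $\Delta$ that is orthogonal to all these functions and has $\int g\Delta\,d\pi_*\ne0$. Taking $b=1$ shows that $\Delta$ has mean zero. For small $\varepsilon>0$, the laws $\pi_*$ and $(1+\varepsilon\Delta)\pi_*$ then contradict statement 1.

For bounded $b$, the sample mean of $b(O)$ has risk at most
$$
\kappa^2\big\|g-\mathbb E[b(O)\mid U]\big\|^2_{L^1(\pi_*)}+\|b\|_\infty^2/m
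$$
on $\mathcal Q$. Hence $R(m)\to0$. Since $1+\chi^2\le\kappa^2$, Theorem 4.3(a) gives statement 2.

*2 implies 3.* This follows from exchangeability, as in Section 3.

*3 implies 1.* Suppose $\pi,\pi'\in\mathcal Q$ induce the same law of $O$, and let $\Lambda$ be uniform on the two. The identity of the target is independent of everything the rule sees. Its error is therefore at least $(\theta(\pi)-\theta(\pi'))^2/4$ for every $k$. ∎

### A.4 Proof of Proposition 6.1

Let $\mathcal Q$ be the convex set of latent densities described before the proposition. Given $S$, let $T\ge1$ be the largest integer with $(2T-1)^d\le\lceil s/2\rceil$, so that $T\asymp s^{1/d}$.

Require the Fourier coefficients of $\sum_iz_i\pi_i$ to vanish for $|\omega|<T$. This imposes at most $\lceil s/2\rceil$ real linear constraints. The Sobolev norm of $\sum_iz_i\pi_i$ is $O(\sqrt s\|z\|)$, and $\varphi(|\omega|)\le\varphi(T)/c_0$ for $|\omega|\ge T$. The densities of $W$ lie in $[1/\kappa,\kappa]$. Thus (4.1) and (A.2) give
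$$
m(S)\gtrsim T^{2\gamma}/\varphi(T)^2 .
$$

The oracle can average $b(w)=\sum_{|\omega|\le T}\hat g_\omega e^{\mathrm i\omega\cdot w}/\mathbb Ee^{\mathrm i\omega\cdot\xi}$. By Cauchy–Schwarz on the two Fourier tails, its squared bias is $O(T^{-2(\gamma+\gamma')})$. Its variance is at most
$$
\frac\kappa m\sum_{0<|\omega|\le T}\frac{|\hat g_\omega|^2}{\varphi(|\omega|)^2}\lesssim\frac1{m\,T^{2\gamma'}\varphi(T)^2}.
$$
Therefore $R(m(S))\lesssim s^{-2(\gamma+\gamma')/d}$. Sum (A.1) over rounds, using the ranks from Appendix A.1. ∎

## Appendix B. Lower Bounds

The upper bound in Theorem 4.5(a) follows from Theorem 4.3(b). It remains to prove the two lower bounds.

### B.1 Proof of Theorem 4.5(a)

Let $U$ take values in $\{0,\dots,k\}$. For $t\ge1$, put $\rho_t=1/\mu_{2t}$ and $\epsilon_t=\sqrt{r(\mu_{2t})}/2$, and choose a sign $\sigma_t$. Given $U=t\ge1$, let $Y=1/2+\sigma_t\epsilon_t$. Let $W=t$ with probability $\rho_t$, and $W=0$ otherwise. Given $U=0$, let $W=0$ and $Y=1/2$.

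A domain of type $t$ is the point mass at $t$. The law $\Lambda$ gives probability $1/(2k)$ to each type $t\ge1$, and $1/2$ to type $0$.

**Oracle risk.** Put $b(t)=\sigma_t\epsilon_t/\rho_t$ if $t\ge1$ and $\mu_{2t}\le m$, and $b(t)=0$ otherwise. Estimate $\theta$ by the sample mean of $1/2+b(W)$. Under any latent law, the squared bias is at most $\max_{\mu_{2t}>m}\epsilon_t^2\le r(m)/4$. The variance is at most $\max_{\mu_{2t}\le m}\epsilon_t^2\mu_{2t}/m\le r(m)/4$. So $R\le r$.

**Profile.** Take a family of $s$ domains, of which $s_t$ have type $t$. For $z\in\mathbb R^s$, let $z_{(t)}$ be the sum of its entries of type $t$. Impose $\sum_iz_iP_i(W=0)=0$, and $z_{(t)}=0$ for $1\le t<\lceil s/2\rceil$. These are at most $\lceil s/2\rceil$ constraints, and under them
$$
z^\top G_Sz=\sum_{t\ge\lceil s/2\rceil,\ s_t>0}\rho_t\frac{z_{(t)}^2}{s_t}\le\frac{\|z\|^2}{\mu_s}.
$$
By (A.2), $m(S)\ge\mu_s$.

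**Learner risk.** Draw the signs independently and uniformly. For each $t\ge1$, the target has type $t$ while no source does with probability $\frac1{2k}(1-\frac1{2k})^k\ge\frac1{4k}$. On this event the rule's input is independent of $\sigma_t$, so its mean squared error is at least $\epsilon_t^2$. The Bayes risk is therefore at least $\frac1{16k}\sum_{t=1}^kr(\mu_{2t})$. Finally, monotonicity and $\mu_1=\mu_2$ give $\sum_{j=1}^{k+1}r(\mu_j)\le3\sum_{t=1}^kr(\mu_{2t})$. ∎

### B.2 Proof of Theorem 4.5(b)

Fix $4\le j\le k$. Let $J$ be the largest integer such that $J+2$ is a power of two and $2J\le j$. Then $J\ge2$ and $J\ge j/6$. Let $1,e_0,e_1,\dots,e_J$ be the Walsh characters of a Boolean cube $\mathcal V$ with $J+2$ points. For $\sigma\in\mathbb R^J$, put $h=J^{-1/2}\sum_{t=1}^J\sigma_te_t$. We use only $\sigma$ in the set
$$
\Omega=\Big\{\max_t|\sigma_t|\le4,\ \max_{v\in\mathcal V}|h(v)|\le4\Big\}.
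$$
Set $\tau^2=J/(49\mu_{2J})$, $M=25J/\tau^2=1225\mu_{2J}$, and $\epsilon=\sqrt{r(M)}/2$. Since $\mu_{2J}\ge J\mu_2\ge J$, we have $\tau\le1/7$. We may assume $\epsilon>0$, since otherwise $r\equiv0$.

All densities below are with respect to uniform laws. Let $U=(v,\zeta)\in\mathcal V\times\{\pm1\}$ and $Y=1/2+\epsilon\zeta$. Let $W\in\mathcal V$ have conditional density
$$
p(w\mid v,\zeta)=1+\tau\Big[\sum_{t=1}^Je_t(v)e_t(w)+\Big(\frac\zeta{\sqrt J}-h(v)\Big)e_0(w)\Big].
$$
The sum equals $(J+2)1\{v=w\}-1-e_0(v)e_0(w)\ge-2$, and the other term in brackets is at least $-5$. So this is a density.

For $1\le t\le J$, a domain of type $t$ has latent density $1+(e_t(v)+\sigma_t\zeta)/10\in[1/2,3/2]$, and has probability $1/(2k)$ under $\Lambda$. The remaining probability goes to the uniform latent law.

**What a domain reveals.** Averaging over $v$, the density of $(W,\zeta)$ in type $t$ is
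$$
\Big(1+\frac{\sigma_t\zeta}{10}\Big)\Big(1+\frac{\tau\zeta e_0(w)}{\sqrt J}\Big)+\frac\tau{10}\Big(e_t(w)-\frac{\sigma_te_0(w)}{\sqrt J}\Big).
$$
It depends on $\sigma$ only through $\sigma_t$. Its $W$-marginal is $1+\tau e_t(w)/10$, which does not depend on $\sigma$ at all. The value to be predicted is $1/2+\epsilon\sigma_t/10$. In the uniform domain, the density is $1+\tau\zeta e_0(w)/\sqrt J$, which reveals nothing about $\sigma$.

**Oracle risk.** The function $b=\sqrt J(e_0+h)/\tau$ satisfies $\mathbb E[b(W)\mid v,\zeta]=\zeta$ and $b^2\le M$. So $1/2+\epsilon b$ is a bounded bridge. Using either its sample mean or the constant $1/2$ gives $R(m)\le\epsilon^2\min(1,M/m)\le r(m)$.

**Profile.** The matrix $G_S$ has rank at most $J+1$, so $m(S)=\infty$ for $s>2J$. For $2\le s\le2J$, impose $\mathbf 1^\top z=0$, and $z_{(t)}=0$ for each type that occurs at least three times. These are at most $1+\lfloor s/3\rfloor\le\lceil s/2\rceil$ constraints. The density of $\bar P_S$ is at least $1/2$, so under them
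$$
s\,z^\top G_Sz\le\frac{\tau^2}{50}\sum_{t=1}^Jz_{(t)}^2\le\frac{\tau^2}{25}\|z\|^2 .
$$
Hence $m(S)\ge25s/\tau^2\ge s\mu_{2J}/(2J)\ge\mu_s$.

**Learner risk.** Let $\gamma_J$ be the standard Gaussian law on $\mathbb R^J$, and draw $\sigma$ from $\gamma_J$ conditioned on $\Omega$. Šidák's (1967) inequality states that a centered Gaussian vector satisfies $\mathbb P(|Z_i|\le c_i\text{ for all }i)\ge\prod_i\mathbb P(|Z_i|\le c_i)$. The set $\Omega$ constrains $2J+2\le3J$ standard normal variables, each with failure probability below $10^{-4}$. So $\gamma_J(\Omega)\ge e^{-J/1000}$.

Condition on the source types, and let $F\subseteq\{1,\dots,J\}$ be the set of unseen types. The rule's prediction for a target of type $t\in F$ defines an estimate $\hat\sigma_t$ that depends only on $(\sigma_{t'})_{t'\notin F}$. Put $D=\sum_{t\in F}(\hat\sigma_t-\sigma_t)^2$.

A standard normal $Z$ satisfies $\mathbb Ee^{-(Z-a)^2}\le3^{-1/2}$ for all $a$, so $\int e^{-D}d\gamma_J\le3^{-|F|/2}$. Under the conditioned prior, Jensen's inequality then gives
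$$
\mathbb ED\ge-\log\mathbb Ee^{-D}\ge\frac{\log3}2|F|-\frac J{1000}.
$$
Since $\mathbb E|F|\ge J/2$, averaging over the source types gives $\mathbb ED\ge J/4$. The Bayes risk is thus at least $\frac1{2k}\cdot\frac{\epsilon^2}{100}\cdot\frac J4$. The claim follows from $J\ge j/6$ and $r(M)\ge r(\mu_{2J})/1225\ge r(\mu_j)/1225$. ∎

## Appendix C. The Whole Predictor

For a family $y=(y_i)_{i\in S}$ in a Hilbert space, write $\|y\|^2=\sum_i\|y_i\|^2$ and $\langle y,Ay\rangle=\sum_{i,j}A_{ij}\langle y_i,y_j\rangle$.

### C.1 Proof of Theorem 4.7

Fix an anchor $o\in\{0,1\}$. In this subsection, all function norms are $L^2$ norms in domain $o$. For a function $\Delta$ of $U$, define
$$
\mathsf T\Delta=\mathbb E_o[\Delta\mid X,W],\qquad\mathsf D\Delta=\mathbb E_o[\Delta\mid X],\qquad\mathsf L\Delta=\mathbb E_o[(Y-f_o(X))\Delta\mid X].
$$
These operators are contractions, and $\mathsf L1=0$. If $d\pi=h\,d\pi_o$, then $\mathsf Th$ and $\mathsf Dh$ are the density ratios of $(X,W)$ and of $X$. By Bayes' rule,
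$$
\mathsf Lh=(\mathsf Dh)(f_\pi-f_o). \tag{C.1}
$$
Put $h_i=d\pi_i/d\pi_o\in[1/\kappa,\kappa]$ and $y_i=\mathsf Lh_i$.

**Lemma C.1.** If $A$ is $m$-admissible, then $\langle y,Ay\rangle\le C\kappa^2s\,\tilde R(m)$ for a universal constant $C$.

*Proof.* It suffices to prove the bound with $R_2(m)\log(2m)+m^{-2}$ in place of $\tilde R(m)$, because $A$ is admissible for every smaller $m$. We turn $A$ into a prior that is hard for the oracle.

*Step 1: a Gaussian perturbation.* Put $\eta=1/20$ and $\sigma^2=\eta^2/(8\log(2m))$. For $v\in\mathbb R^S$, let
$$
\Gamma_v=\frac\sigma{\kappa\sqrt s}\sum_{i\in S}(A^{1/2}v)_i\,h_i .
$$
This function has mean zero under $\pi_o$. For a unit vector $v$, Cauchy–Schwarz gives $|\Gamma_v|\le\sigma$ pointwise. Admissibility implies $A^{1/2}G_SA^{1/2}\preceq I/m$. Together with $\bar P_S\le\kappa P_o$ and (4.1), this gives
$$
\|\mathsf T\Gamma_v\|^2\le\sigma^2/m. \tag{C.2}
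$$
Let $\xi\sim N(0,I)$. For each $u$, $\Gamma_\xi(u)$ is a centered Gaussian with variance at most $\sigma^2$. Hence
$$
\mathbb P(|\Gamma_\xi(u)|>\eta)\le2e^{-\eta^2/(2\sigma^2)}=m^{-4}/8. \tag{C.3}
$$
We need to bound
$$
V:=\mathbb E\|\mathsf L\Gamma_\xi\|^2=\frac{\sigma^2}{\kappa^2s}\langle y,Ay\rangle .
$$

*Step 2: truncation.* Choose an odd $C^1$ function $\psi$ with $\psi(t)=t$ on $[-\eta,\eta]$, $0\le\psi'\le1$ and $|\psi|\le2\eta$. Put
$$
\Delta_\xi=\psi(\Gamma_\xi)-\int\psi(\Gamma_\xi)\,d\pi_o .
$$
Then $|\Delta_\xi|\le1/5$, so $\pi_\xi=(1+\Delta_\xi)\pi_o$ belongs to $\mathcal Q$. Centering is a contraction, and $|\psi(t)-t|\le|t|\,1\{|t|>\eta\}$. Cauchy–Schwarz and (C.3) therefore give
$$
\mathbb E\|\Delta_\xi-\Gamma_\xi\|^2\le\sqrt{3\sigma^4m^{-4}/8}\le\sigma^2/m^2. \tag{C.4}
$$
Let $\partial_v$ be the derivative in $\xi$ along a unit vector $v$. The function $\partial_v\Delta_\xi-\Gamma_v$ is the centered version of $(\psi'(\Gamma_\xi)-1)\Gamma_v$, so
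$$
\mathbb E\|\partial_v\Delta_\xi-\Gamma_v\|^2\le\sigma^2m^{-4}/8. \tag{C.5}
$$

*Step 3: the oracle learns little about $\xi$.* Draw $\lceil m\rceil\le2m$ observations of $(X,W)$ under $\pi_\xi$, and let $\dot\ell_v$ be their score in direction $v$. The likelihood ratio with respect to $P_o$ is bounded above and below, and is $C^1$ in $\xi$ with bounded derivatives. By (C.2) and (C.5),
$$
\mathbb E\dot\ell_v^2=\lceil m\rceil\,\mathbb E\int\frac{(\mathsf T\partial_v\Delta_\xi)^2}{1+\mathsf T\Delta_\xi}\,dP_o\le5m\Big(\frac{\sigma^2}m+\frac{\sigma^2}{8m^4}\Big)\le\frac14 .
$$
We now use the van Trees argument (Gill and Levit, 1995). For any square-integrable statistic $t$, Gaussian integration by parts gives $\mathbb E[t\,\dot\ell_v]=\mathbb E[t\,v^\top\xi]$. Also $\mathbb E[\dot\ell_v\mid\xi]=0$. Hence
$$
\mathbb E\big[(t-v^\top\xi)(\dot\ell_v-v^\top\xi)\big]=1,\qquad\mathbb E(\dot\ell_v-v^\top\xi)^2\le5/4 .
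$$
By Cauchy–Schwarz, $\mathbb E(t-v^\top\xi)^2\ge4/5$. In any orthonormal basis, each coordinate of $\mathsf L\Gamma_\xi$ is linear in $\xi$. Summing over coordinates, every function-valued statistic $t$ satisfies
$$
\mathbb E\|t-\mathsf L\Gamma_\xi\|^2\ge4V/5. \tag{C.6}
$$

*Step 4: comparison with the predictor.* Let $\hat f$ be an oracle estimator with worst-case risk $r$. Since $P_o\le\frac54P_{\pi_\xi}$, we have $\mathbb E\|\hat f-f_{\pi_\xi}\|^2\le5r/4$. By (C.1) and $|\mathsf D\Delta_\xi|\le1/5$,
$$
|f_{\pi_\xi}-f_o-\mathsf L\Delta_\xi|\le|\mathsf L\Delta_\xi|/4 .
$$
Take $t=\hat f-f_o$ in (C.6). The triangle inequality and (C.4) give
$$
\sqrt{4V/5}\le\sqrt{5r/4}+\tfrac14\big(\sqrt V+\sigma/m\big)+\sigma/m .
$$
So $V\le8(r+\sigma^2/m^2)$, which means
$$
\langle y,Ay\rangle\le8\kappa^2s\big(3200\,r\log(2m)+m^{-2}\big).
$$
Take the infimum over $\hat f$. ∎

To prove the theorem, consider a domain $i$ with anchor $o$. By (C.1) and (4.4),
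$$
f_i-\hat f_i=\frac{(Ay)_i}{A_{ii}\,\mathsf Dh_i},\qquad\text{so}\qquad\|\hat f_i-f_i\|^2_{L^2(P_i)}\le\frac{\kappa\,\|(Ay)_i\|^2}{A_{ii}^2}.
$$
Also $\|Ay\|^2\le\langle y,Ay\rangle$. Repeat parts (a) and (b) of Appendix A.1 with Lemma C.1 in place of Lemma A.1, once for each of the two anchors, and add the bounds. ∎

### C.2 Proof of Theorem 5.2

Here $C$ depends only on $\kappa,B,\beta$. Fix an anchor $o$, and work in $\mathcal H=L^2(dx)$. With $p_i(x)$ the covariate density, put
$$
y_i=p_i(x)(f_i-f_o),\qquad\check y_i=\check p_i(\check f_i-\check f_o).
$$
Then $\mathbb E\|\check y_i-y_i\|^2\le C\rho_n$. These $y_i$ are $p_o(x)$ times those of Appendix C.1, so Lemma C.1 holds for them with one more factor of $\kappa$. For the analysis we may define $\check y_i$ in every domain, although the prediction for domain $i$ does not use it.

As in Appendix A.1, each round predicts at least a fifth of its domains. So there are at most $L$ rounds, and their sizes sum to at most $5(k+1)$. Fix a round and condition on the earlier folds. This fixes $S$ and leaves the current fold independent. Put $m=\mu_{s,n}$.

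**An approximate bridge.** Let $A=H(I+mG_S)^{-1}$, $v=Ay$ and $E=\langle y,Ay\rangle$. Lemma C.1 gives $E\le Cs\tilde R(m)$. Since $Hy=v+mG_Sv$, we have
$$
E=\|v\|^2+m\langle v,G_Sv\rangle .
$$
Define the $\mathcal H$-valued function $b=(m/s)\sum_j\ell_jv_j$ of the observation, and write $P_ib=\int b\,dP_i$. By (4.1),
$$
(Hy)_i=v_i+P_ib,\qquad\int\|b\|^2d\bar P_S=\frac{m^2}s\langle v,G_Sv\rangle\le\frac{mE}s .
$$
Expand $b=\sum_t\phi_tb_t$ with $b_t\in\mathcal H$. The density of $\bar P_S$ is at least $1/\kappa$, so $K:=\sum_t\|b_t\|^2\le\kappa mE/s$.

**One round.** Let $b^N=\sum_{t\le N}\phi_tb_t$, and let $\hat P_i$ be the empirical law of the current fold. Then
$$
(Hy)_i=v_i+P_i(b-b^N)+(P_i-\hat P_i)b^N+\sum_{t\le N}\hat M_{it}b_t .
$$
By (4.2), $\|P_i(b-b^N)\|^2\le BN^{-\beta}K$. Also $\mathbb E\|(P_i-\hat P_i)b^N\|^2\le\kappa K/n'$. Lemma A.2 and $\mathbb E\hat M_{it}^2\le\langle p_i,\phi_t\rangle^2+\kappa/n'$ show that the chosen projector satisfies
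$$
\mathbb E\|\Pi\hat M\|_{\rm op}^2\le4\big(B(s/4)^{-\beta}+\kappa N/n'\big).
$$
Apply $\Pi$ to the decomposition. Since $\Pi H=\Pi$ and $\Pi$ is a contraction,
$$
\mathbb E\|\Pi y\|^2\le CE\Big(1+\frac m{N^\beta}+\frac m{n'}+\frac m{s^{1+\beta}}+\frac{mN}{sn'}\Big)\le Cs\tilde R(m).
$$
The last step holds because the choices of $m$ and $N$ make each fraction at most $2$. The first halves of the samples are independent of $S$, so
$$
\mathbb E\|\Pi\check y\|^2\le Cs\big(\tilde R(m)+\rho_n\big). \tag{C.7}
$$

**Conclusion.** If domain $i$ is predicted in this round, then $\sum_{j\ne i}a_{ij}\check y_j=\check y_i-(\Pi\check y)_i/\Pi_{ii}$. When $o(i)=o$, this gives
$$
\hat f_i-f_i=(\check f_i-f_i)-\frac{(\Pi\check y)_i}{\Pi_{ii}\,\check p_i}.
$$
Use $\Pi_{ii}\ge1/6$, $\check p_i\ge1/\kappa$ and $p_i\le\kappa$, and apply (C.7) for both anchors. The expected total error of the round is at most $Cs\big(\tilde R(\mu_{s,n})+\rho_n\big)$. Since $\mu_{j,n}$ is nondecreasing in $j$, summing over rounds with the ranks of Appendix A.1 completes the proof. ∎
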